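# Simplifying the Convergence Analysis of Asynchronous Adam via Clearing the Denominator

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Shin and Lee (2026) bound the convergence rate of Adam with delayed gradients under coordinate-wise smoothness and noise. Their proof imports five lemmas from the synchronous theory and adds a separate estimate for the delay. Its main difficulty is that Adam's denominator is correlated with the sampled gradient, which it handles through a surrogate second moment. We give a short, self-contained proof that needs no surrogate. Multiplying the update by the part of its denominator known before sampling recovers the gradient, up to an error that the triangle inequality controls. The delay is absorbed into the ordinary descent inequality. The proof uses the same assumptions and hyperparameters, and it also improves the delay factor from $1+d\tau$ to $1+\tau$, where $d$ is the dimension and $\tau$ the delay.

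## 1 Introduction

Asynchronous pipelines keep every device busy by applying gradients that were computed several updates earlier. The main theorem of Jung et al. (2026, Theorem 2.3) quantifies what this costs Adam (Kingma & Ba, 2015) with $\beta_1=0$. It states the rate

$$
\min_{T/2<t\le T}\mathbb E\|\nabla f(w_t)\|_1=\mathcal O\!\left(\sqrt{\frac{D\Delta_0C}{T}}+\sqrt{\sigma}\left(\frac{D\Delta_0C}{T}\right)^{1/4}+\sigma\left(\frac{\log T}{T}\right)^{1/4}\right)\tag{1}
$$

with $D=1+d\tau$. Here $\Delta_0$ is the initial gap, and $C$ and $\sigma$ are the sums of the coordinate-wise smoothness constants and noise levels.

The only proof of this result that we know is the original one, which builds on Xie et al. (2025). It replaces the second moment by a surrogate, bounds the error of that replacement, and bounds the surrogate itself. It then treats the stale gradient by a separate chain of norm inequalities. We show that the surrogate and the separate treatment of staleness can both be dropped.

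This paper makes three contributions:

- <u>A direct proof</u>: We derive the theorem from three elementary lemmas, each proved in a few lines, and import no result from the optimization literature (Appendix A).
- <u>A smaller delay factor</u>: The same proof gives (1) with $D=1+\tau$ (Theorem 2.3).
- <u>The role of $v_0$ and $\epsilon$</u>: The original proof produces a term in $v_0$ and $\epsilon$ that (1) does not display. We keep this term explicit, and show that omitting it for arbitrary $v_0,\epsilon$ costs a factor of order $\sqrt d$ in the worst case (Proposition 2.4).

## 2 Understanding the Convergence Bound

### 2.1 Root of Difficulty: A Correlated Denominator

Let $f:\mathbb R^d\to\mathbb R$ be differentiable and bounded below. Let $\xi_1,\xi_2,\dots$ be i.i.d. samples with $\mathbb E_\xi\nabla f(w;\xi)=\nabla f(w)$. We study the iteration analyzed by Jung et al. (2026, Appendix E):

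$$
g_t=\nabla f(w_{t-1};\xi_t),\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad u_t=\frac{g_t}{\sqrt{v_t+\epsilon}},\qquad w_t=w_{t-1}-\eta u_{t-\tau}.
$$

Operations act coordinate-wise, $\tau\ge0$ is an integer, and $u_t=0$ for $t\le0$. Every coordinate of the second moment starts at $v_0$, where $v_0,\epsilon\ge0$ and $v_0+\epsilon>0$. We take $0<\beta_2<1$ and write $\alpha=1-\beta_2$.

Since $g_t$ appears in both the numerator and the denominator of $u_t$, the expected update can point uphill even without delay. A proof must limit this effect without assuming bounded gradients or a large $\epsilon$.

### 2.2 Theoretical Guarantee

We work under the two assumptions of Jung et al. (2026).

**Assumption 2.1** (Coordinate-wise noise)**.** For all $i$ and $w$, $\ \mathbb E_\xi(\nabla_if(w;\xi)-\nabla_if(w))^2\le\sigma_i^2$.

**Assumption 2.2** (Coordinate-wise smoothness)**.** For all $i$, $w$ and $w'$, $\ |\nabla_if(w)-\nabla_if(w')|\le C_i\|w-w'\|_\infty$.

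Put $\sigma=\sum_i\sigma_i$, $C=\sum_iC_i$ and $\Delta_0=f(w_0)-\inf f$. If $\Delta_0=0$, then $w_0$ is already stationary. We therefore assume $\Delta_0>0$, which forces $C>0$.

**Theorem 2.3.** *Suppose Assumptions 2.1 and 2.2 hold. Let $T\ge2$, $N=T+1$ and $D\ge1+\tau$, and set*

$$
\eta=\sqrt{\frac{\Delta_0}{DCN}},\qquad r=\sqrt{\frac{D\Delta_0C}{N}}.
$$

*Suppose that, for some $k\ge0$,*

$$
\sum_i\sigma_i^2+\|\nabla f(w_0)\|_\infty^2+\eta^2\sum_iC_i^2\le N^k(v_0+\epsilon).\tag{2}
$$

*Fix $\kappa\ge k+4$ and take $\alpha=\min\{1/2,\ \kappa\ln N/N\}$. Then*

$$
\min_{T/2<t\le T}\mathbb E\|\nabla f(w_t)\|_1\le22\sqrt{(r+\sigma+\rho)(r+\sqrt\alpha\,\sigma)},\qquad \rho=d\left(\sqrt\epsilon+\frac{\beta_2^{N/4}\sqrt{v_0}}{\alpha N}\right).\tag{3}
$$

*In particular, for fixed $\kappa$, the rate (1) holds whenever $\rho=\mathcal O(r+\sigma)$.*

Appendix A contains the full proof.

**Remark.** The choice $D=1+d\tau$ recovers the result of Jung et al., with their orders of $\eta$ and $1-\beta_2$. Condition (2) is their $\mathrm{poly}(T)$ hypothesis. The choice $D=1+\tau$ removes the dimension from the delay factor.

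The term $\rho$ is also present in the original proof, which establishes

$$
\mathcal O\!\left(E+\sqrt E\,\sqrt{\sigma+d\sqrt\epsilon+\frac{d\,\beta_2^{T/4}\sqrt{v_0}}{T(1-\beta_2)}}\right)\quad\text{with}\quad E=\Theta(r+\sqrt\alpha\,\sigma).
$$

Up to constants, this is (3). The displayed rate (1) follows by neglecting the terms in $v_0$ and $\epsilon$. Doing so is valid, for example, if $d\sqrt\epsilon\le r+\sigma$ and $d\sqrt{v_0}\le N^{\kappa/4}(r+\sigma)$, because $\beta_2^{N/4}=\mathcal O(N^{-\kappa/4})$. Polynomially large $v_0$ is therefore covered.

**Extension to Arbitrary $v_0$ and $\epsilon$.** As printed, the original statement puts no upper bound on $v_0$ or $\epsilon$. The next result proves that literal version too, with a hidden constant that must depend on $d$.

**Proposition 2.4.**

*(a) Under the hypotheses of Theorem 2.3, with no condition on $\rho$, there are $\eta$ and $\beta_2$ for which (1) holds with its right side multiplied by $\sqrt d$.*

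*(b) The factor $\sqrt d$ cannot be replaced by $o(\sqrt d)$ for any rule that chooses $\eta$ and $\beta_2$ from $d$, $T$, $\tau$, $v_0$, $\epsilon$, $\Delta_0$, $(\sigma_i)$, $(C_i)$ and $\nabla f(w_0)$.*

The proof is in Appendix B. Theorem 2.3 does not depend on it.

## 3 Shortening the Analysis

### 3.1 Clearing the Denominator

Fix a step and a coordinate, and condition on the past. The update is $u=g/\sqrt{b^2+\alpha g^2}$ for a known number $b$. The triangle inequality gives

$$
|g-bu|\le\sqrt\alpha\,gu.
$$

Taking expectations compares the true gradient $h=\mathbb Eg$ directly with the expected update, and the error is a small multiple of $\mathbb E[gu]$. This has two consequences. A large $|h|$ forces expected descent. Conversely, an expected ascent forces $|h|$ to be small, and then the ascent is small too.

The same product $gu$ also bounds the sum of the denominators along every sample path. One quantity thus controls both the bias of the update and its scale.

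### 3.2 Comparison with the Original Proof

Lemmas E.1–E.5 below are the results that Jung et al. quote from Xie et al. (2025).

| Task | Original proof | This proof |
|---|---|---|
| Correlated denominator | Surrogate $\tilde v_t$ and its replacement error (Lemma E.3) | Triangle inequality (Lemma A.1) |
| Size of the denominators | Bound on $\sum_t\mathbb E\sqrt{\tilde v_t+\epsilon}$ (Lemma E.4) | Pathwise linear recursion (Lemma A.3) |
| Curvature | Hessian bound (Lemma E.1) | Its bilinear form (Lemma A.2) |
| Staleness | Separate cross term, bounded through Cauchy–Schwarz, Jensen and $\ell_\infty\le\ell_2$ | Included in Lemma A.2 |
| Squared updates | Logarithmic sum and growth bound (Lemmas E.2, E.5) | Same ideas, proved in place |

The factor $d$ in the original bound arises in the separate staleness estimate, so it disappears with that step.

## 4 Related Works

**Surrogate Denominators.** Decorrelating the step size through a surrogate goes back to Ward et al. (2020) and was developed for Adam by Défossez et al. (2022). Wang et al. (2023) use the previous denominator together with an auxiliary potential. Li et al. (2025) obtain $\ell_1$ rates for RMSProp by bounding the summed denominators in terms of the descent and then applying Cauchy–Schwarz. We retain that outline. Xie et al. (2025) prove the case $\tau=0$ of the theorem. The Hessian bound, logarithmic telescoping, growth bound and choice of $\beta_2$ used here all follow their paper. We have not seen the argument of Lemma A.1 in earlier work.

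**Other Treatments of the Denominator.** Kim and Fan (2026) also bound Adam's denominators pathwise before applying Cauchy–Schwarz. Their upper bound concerns undelayed Adam with momentum and a stabilizer at least of the order of each coordinate's noise. It does not cover the small $\epsilon$ allowed here.

**Delayed Gradients.** Charging staleness to the previous $\tau$ updates is standard for SGD (Lian et al., 2015; Stich & Karimireddy, 2020), and Jung et al. (2026) do the same for Adam. Gratton and Toint (2026) analyze asynchronous AdaGrad-type methods and also work with the product of the sampled gradient and the update. Their bound tends to zero when the gradient variance decays.

## 5 Conclusion

The convergence of asynchronous Adam with $\beta_1=0$ follows from a scalar inequality for one step, a pathwise descent inequality, and the recursion for the second moment. This route needs no surrogate and gives a delay factor independent of the dimension. We have not treated the extensions of Jung et al. to momentum and stage-dependent delays, or their separate result on eigenbasis estimation.

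## Impact Statement

This work concerns the proof of a guarantee for an existing algorithm. We foresee no direct societal risk.

## Appendix A. Proof of Theorem 2.3

Write $h_t=\nabla f(w_{t-1})$, $a_t=\sqrt{v_t+\epsilon}$ and $x_+=\max\{x,0\}$. The gradients in (3) are the $h_t$ with $t$ in

$$
W=\{t:\ T/2+1<t\le N\},
$$

and $|W|=\lceil T/2\rceil\ge N/3$. Since $|u_{t,i}|\le\alpha^{-1/2}$, the iterates are bounded on any finite horizon, so all expectations below are finite.

**Lemma A.1** (One step)**.** *Let $g$ be a real random variable with mean $h$ and variance at most $s^2$, where $s\ge0$. For $b>0$, put $u=g/\sqrt{b^2+\alpha g^2}$ and*

$$
p=\mathbb E[hu],\qquad m=\mathbb E[gu],\qquad q=\mathbb E[u^2].
$$

*Then*

$$
\text{(i) }\ m\le p+s\sqrt q,\qquad\text{(ii) }\ |h|\le\sqrt{b\,p_+}+\sqrt\alpha\,m,\qquad\text{(iii) }\ p_+\le p+\sqrt\alpha\,sq.
$$

*Proof.* (i) Apply Cauchy–Schwarz to $m-p=\mathbb E[(g-h)u]$.

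(ii) We have $|g-bu|=(\sqrt{b^2+\alpha g^2}-b)\,|u|\le\sqrt\alpha\,gu$. Hence

$$
h^2-bp=h\,\mathbb E[g-bu]\le\sqrt\alpha\,m\,|h|.
$$

Now use that $x^2\le A+Bx$ with $A,B\ge0$ implies $x\le\sqrt A+B$.

(iii) This is clear if $p\ge0$. If $p<0$, then (ii) and (i) give $|h|\le\sqrt\alpha\,m\le\sqrt\alpha\,s\sqrt q$. Thus $-p\le|h|\sqrt q\le\sqrt\alpha\,sq$. ∎

**Lemma A.2** (Delayed descent)**.** *Let $\|y\|_c^2=\sum_iC_iy_i^2$. On every sample path,*

$$
\sum_{t=1}^N\langle h_t,u_t\rangle\le\frac{\Delta_0}{\eta}+(1+\tau)\,\eta\sum_{t=1}^N\|u_t\|_c^2.
$$

*Proof.* We first show that, for all $x,y,z$,

$$
\langle\nabla f(x+y)-\nabla f(x),z\rangle\le\tfrac12\left(\|y\|_c^2+\|z\|_c^2\right).\tag{4}
$$

If $f$ is twice continuously differentiable, the left side equals $z^\top Hy\le\frac12\sum_{i,j}|H_{ij}|(z_i^2+y_j^2)$ for a Hessian $H$ of $f$. This gives (4), since $H$ is symmetric and $\sum_j|H_{ij}|\le C_i$ by Assumption 2.2. The general case follows by mollification, which preserves that assumption.

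Put $y_t=-\eta u_t$. By the mean value theorem, $f(w_{t+\tau})-f(w_{t+\tau-1})=\langle\nabla f(x),y_t\rangle$ at a point

$$
x=w_{t-1}+y_{t-\tau}+\dots+y_{t-1}+\lambda y_t,\qquad 0\le\lambda\le1.
$$

Applying (4) to each of these $\tau+1$ increments yields

$$
f(w_{t+\tau})-f(w_{t+\tau-1})\le\langle h_t,y_t\rangle+\tfrac12\sum_{j=t-\tau}^{t}\left(\|y_j\|_c^2+\|y_t\|_c^2\right).
$$

Sum over $1\le t\le N$, use $w_\tau=w_0$, and divide by $\eta$. ∎

**Lemma A.3** (Second moment)**.** *On every sample path and in every coordinate,*

$$
\text{(i) }\ \sum_{t\in W}a_t\le2\sum_{t=1}^N\left(g_tu_t+\sqrt\epsilon\right)+\frac{2\beta_2^{N/4}a_0}{\alpha},\qquad\text{(ii) }\ \sum_{t=1}^Nu_t^2\le N+\frac{\beta_2}{\alpha}\ln\frac{a_N^2}{a_0^2}.
$$

*Proof.* Both parts come from the identity $a_t^2=\beta_2a_{t-1}^2+\alpha(g_t^2+\epsilon)$.

(i) Dividing by $a_t\ge\max\{\sqrt{\beta_2}\,a_{t-1},\sqrt\epsilon\}$ gives

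$$
a_t\le\sqrt{\beta_2}\,a_{t-1}+\alpha\left(g_tu_t+\sqrt\epsilon\right).
$$

Unroll this and sum over $t\in W$, using $g_tu_t\ge0$, $t>N/2$, and $\sum_{j\ge0}\beta_2^{j/2}\le2/\alpha$.

(ii) Dividing by $a_t^2$ and using $1-x\le-\ln x$ gives

$$
\alpha u_t^2\le1-\beta_2\frac{a_{t-1}^2}{a_t^2}\le\alpha+\beta_2\ln\frac{a_t^2}{a_{t-1}^2},
$$

and the logarithms telescope. ∎

It remains to average these inequalities.

*Proof of Theorem 2.3.* Let $K=\max_i\frac1N\sum_{t=1}^N\mathbb Eu_{t,i}^2$.

**Step 1: Averaging.** This step holds for any $\eta>0$ and any $\alpha\in[1/N,1)$. Condition on $\xi_1,\dots,\xi_{t-1}$ and apply Lemma A.1 to $g_{t,i}$, with $s=\sigma_i$ and

$$
b_{t,i}=\sqrt{\beta_2v_{t-1,i}+\epsilon}\le a_{t,i}.
$$

Call the resulting conditional expectations $p_{t,i}$, $m_{t,i}$ and $q_{t,i}$. Write $[x]=\frac1N\sum_{t=1}^N\sum_i\mathbb Ex_{t,i}$, and let $[x]_W$ be the same expression with the sum restricted to $t\in W$. Then

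$$
\begin{aligned}
{}[p]&\le P:=\frac{\Delta_0}{\eta N}+(1+\tau)\eta CK&&\text{by Lemma A.2},\\
{}[m]&\le M:=P+\sigma\sqrt K&&\text{by Lemma A.1(i) and Jensen},\\
{}[p_+]&\le P+\sqrt\alpha\,\sigma K&&\text{by Lemma A.1(iii)},\\
{}[b]_W&\le2M+4\rho&&\text{by Lemma A.3(i), } a_0\le\sqrt{v_0}+\sqrt\epsilon\text{ and }\alpha N\ge1.
\end{aligned}
$$

Lemma A.1(ii) and Cauchy–Schwarz give $[\,|h|\,]_W\le\sqrt{[b]_W[p_+]}+\sqrt\alpha\,[m]$. Since $|W|\ge N/3$,

$$
\min_{t\in W}\mathbb E\|h_t\|_1\le3\sqrt{(2M+4\rho)(P+\sqrt\alpha\,\sigma K)}+3\sqrt\alpha\,M.\tag{5}
$$

**Step 2: The chosen parameters give $K\le2$.** If $\alpha=1/2$, this follows from $u_{t,i}^2\le1/\alpha$.

Otherwise $\alpha=\kappa\ln N/N$. From $|u_{t,i}|\le\sqrt N$ we get $\|w_{t-1}-w_0\|_\infty\le\eta N^{3/2}$ for $t\le N$. The two assumptions and (2) then give

$$
\mathbb Eg_{t,i}^2\le\sigma_i^2+2\|\nabla f(w_0)\|_\infty^2+2C_i^2\eta^2N^3\le2N^{k+3}a_0^2.
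$$

Hence $\mathbb Ea_{N,i}^2\le a_0^2+\max_{t\le N}\mathbb Eg_{t,i}^2\le N^{k+4}a_0^2$. By Lemma A.3(ii) and Jensen,

$$
K\le1+\frac{(k+4)\ln N}{\alpha N}\le2.
$$

**Step 3: Substitution.** We have $\Delta_0/(\eta N)=D\eta C=r$, so $P\le3r$ and $M\le3(r+\sigma)$. The right side of (5) is therefore at most

$$
3\sqrt{18\,(r+\sigma+\rho)(r+\sqrt\alpha\,\sigma)}+9\,(r+\sqrt\alpha\,\sigma).
$$

This proves (3), because $3\sqrt{18}+9<22$. If $\rho=\mathcal O(r+\sigma)$, then (1) follows from $(r+\sigma)(r+\sqrt\alpha\,\sigma)\le r^2+2\sigma r+\sqrt\alpha\,\sigma^2$. ∎

## Appendix B. Proof of Proposition 2.4

*Proof of (a).* If $a_0\le r+\sigma$, then $\rho\le2da_0\le2d(r+\sigma)$, and (3) gives the claim.

Otherwise let $\theta=(r+\sigma)/a_0<1$. Take $\alpha=1/N$, and divide the step size of Theorem 2.3 by $4\theta$. In the notation of Step 1,

$$
P\le4\theta r+\frac{rK}{4\theta}.
$$

Since $\beta_2^N\ge1/4$, we have $a_{t,i}\ge a_0/2$ for $t\le N$, and so $u_{t,i}^2\le2g_{t,i}u_{t,i}/a_0$. Therefore

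$$
K\le[q]\le\frac{2M}{a_0}\le8\theta^2+\frac K2+2\theta\sqrt K,
$$

which gives $\sqrt K\le8\theta$. It follows that $P\le20\theta r$ and $M\le20\theta(r+\sigma)$. Using $\rho\le2da_0$, we obtain

$$
2M+4\rho\le48\,da_0,\qquad P+\sqrt\alpha\,\sigma K\le64\,\theta\,(r+\sqrt\alpha\,\sigma).
$$

As $\theta a_0=r+\sigma$, the right side of (5) is $\mathcal O\big(\sqrt{d(r+\sigma)(r+\sqrt\alpha\,\sigma)}\big)$, as required. ∎

*Proof of (b).* Take exact gradients, $\tau=0$, $v_0=0$, $\epsilon=1$, $d=T+1$ and $w_0=(0,1,\dots,1)$. Let $\psi(x)=x(1-|x|)_+^2$. This function is supported on $[-1,1]$, has minimum $-4/27$, and has a $4$-Lipschitz derivative with $\psi'(0)=1$. Given $\eta$ and $\beta_2$, define

$$
f(z)=F(z_1)+\frac1{12T}\sum_{i=2}^dz_i^2,
$$

where $F$ is chosen as follows.

- If $\eta<3$, let $F=\psi$. Each step multiplies every coordinate $i\ge2$ by a factor in $[1-\frac1{2T},1]$. These coordinates stay at least $1/2$ for $T$ steps, so $\|\nabla f(w_t)\|_1\ge1/12$ for $t\le T$.
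- If $\eta\ge3$, let $x_0=0$, $x_t=x_{t-1}-\eta/\sqrt{2-\beta_2^t}$, and $F=\sum_{t=0}^T\psi(\cdot-x_t)$. The points $x_t$ are more than $2$ apart, so the summands have disjoint supports and $F'(x_t)=1$. By induction $w_{t,1}=x_t$, and hence $\|\nabla f(w_t)\|_1\ge1$ for $t\le T$.

All these instances share $C_1=4$, $C_i=1/(6T)$ for $i\ge2$, $\Delta_0=4/27+1/12$, and the vector $\nabla f(w_0)$. The rule therefore chooses the same $(\eta,\beta_2)$ for all of them. They also satisfy the hypotheses of Theorem 2.3 with $D=k=1$.

On the instance built for the chosen pair, the left side of (1) is at least $1/12$. The expression inside $\mathcal O(\cdot)$ is $\sqrt{\Delta_0C/T}\le1/\sqrt{d-1}$. The hidden constant is thus at least $\sqrt{d-1}/12$. ∎
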